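\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ft}{\mathscr{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Support thickness determines the minimax rate in the interpretable additive model for high-dimensional functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the additive model of Wang, Guan and Shang, the components of a high-dimensional functional time series interact through coefficient surfaces that vanish on most triangles of a mesh. We determine how accurately these surfaces can be estimated. With $n$ time points, $S$ regions, $L$ triangles, $N$ active triangles and curves of regularity $\alpha$, we obtain an integrated squared risk of order $NT^{2\alpha}\log(nSL)/n$. Here $T$ is the thickness of the support along the response axis, counted in triangles. The estimator runs in polynomial time and knows neither $N$ nor $T$. Its error bound holds triangle by triangle, allows $S\gg n$, needs no mixing or incoherence condition, and implies global and local selection consistency. Lower bounds match it, including the logarithm in the sparse high-dimensional regime. Thus a thin support removes the ill-posedness of the problem. Least squares does not share this gain: even when given the true support, it can be worse by a factor $L^{\alpha}/\log(nSL)$.

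\medskip
\noindent\textit{Keywords:} high-dimensional functional time series; ill-posedness; local sparsity; minimax rate; triangulation
\end{abstract}

\section{Introduction}

A high-dimensional functional time series (HDFTS) records one curve per period for each of many units. Subnational age-specific mortality is a typical case. An analyst of such data wants to know which regions help to forecast a given region, and through which ages. \citet{WGS25} describe these effects by bivariate coefficient surfaces on a triangulation. A surface may vanish entirely (global sparsity) or on some of the triangles (local sparsity). This paper asks how much statistical accuracy the two kinds of sparsity provide.

Global sparsity in HDFTS has a substantial theory. \citet{GQ23}, \citet{FGQ22} and \citet{CCQY24} derive convergence rates for sparse functional regressions and autoregressions with more series than time points. For a single functional autoregression, \citet{MR26} obtain minimax prediction rates. For one predictor and independent curves, \citet{DT24} give minimax prediction rates and sup-norm inference under white-noise errors. None of these rates reflects the shape of the support of a surface. Locally sparse estimators were developed by \citet{JWZ09} and \citet{LCWW17} for scalar responses, and by \citet{BCS23} for functional responses. We know of no minimax result for locally sparse surfaces.

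The closest work is \citet{WGS25}. For a two-level group bridge estimator of the spline coefficients, their Theorem~1 states that
\[
\E\|\widehat{\bm\gamma}-\bm\gamma_\star\|_2^2\le 4\,\frac{\lambda_1^2\eta_\gamma^2+\lambda_2^2\|\bm\gamma_\star\|_2^2+nMb\sigma^2}{(nMa+\lambda_2)^2},
\]
where $\lambda_1,\lambda_2$ are penalty levels, $M$ is the number of sampling points, and $a,b$ bound the eigenvalues of the penalized Gram matrix of all $S$ predictors. Their Theorems~2 and~3 are asymptotic global and local oracle properties. The eigenvalue condition excludes $S>n$, since constant surfaces carry no roughness penalty and some nonzero combination of them then fits zero at all $n$ times. The bound also leaves open how the risk depends on the mesh and the support. This matters because the problem is ill-posed: fine features of a surface are nearly invisible after integration against a smooth curve.

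We make three contributions. First, we prove a finite-sample error bound for each triangle, valid for $S\gg n$ and for arbitrarily fine meshes. In this bound the ill-posedness factor $L^\alpha$ is replaced by $T^{2\alpha}$, where $T$ is the local thickness of the support. The reason is that a height at which a surface vanishes carries information about the error curve, and hence about the error at nearby heights. For a support of bounded thickness, such as a narrow band around the diagonal, the integrated risk is of order $N\log(nSL)/n$, as in sparse regression with an orthonormal design. Second, we deduce global and local selection guarantees with explicit signal thresholds. Third, we prove matching lower bounds. We also show that least squares on the true support, the usual benchmark of an oracle property, misses the optimal rate by a power of $L$. For this reason we analyze a new estimator in place of the group bridge.

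Several ingredients come from elsewhere. \citet{HJ10} and \citet{KG23} showed that correlated noise can make sparse problems easier, and the latter remove a common noise factor by robust location estimation. Our local medians are a multiscale relative of that idea. Predictable weights are used for debiasing by \citet{DMST18} and \citet{DJM23}. We construct ours by the exponential-potential form of approachability \citep{B56,CL06}, under a conditional small-ball condition of the kind used by \citet{SMTJR18}. The linear program is a Dantzig selector \citep{CT07} with a contrast matrix, analyzed as in \citet{L08} and \citet{JN11}. The scale is chosen by intersecting confidence intervals \citep{Le90,GN97}.

Section~\ref{sec:model} defines thickness and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} discusses their limits. All proofs are in the Appendix.

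\section{Model specification and estimation}\label{sec:model}

We observe continuous curves $\X_{tg}$ on $\I=[0,1]$, for $0\le t\le n$ and $1\le g\le S$, where $n,S\ge2$. Fix a target region $s$ and abbreviate $\beta_{sg}$ to $\beta_g$. The model is
\begin{equation}\label{eq:model}
\X_{ts}(v)=\sum_{g=1}^S\int_\I\beta_g(u,v)\X_{t-1,g}(u)\,du+\epsilon_{ts}(v),\qquad t=1,\dots,n,
\end{equation}
with continuous surfaces $\beta_g$. We call $u$ the horizontal and $v$ the vertical coordinate.

Fix a regularity index $\alpha>0$ and put $k=\lfloor\alpha\rfloor+1$. For a finite signed measure $\mu$ on $\I$, with Fourier transform $\ft\mu$, let
\[
\|\mu\|_*^2=\int_{\mathbb R}|\ft\mu(\omega)|^2(1+\omega^2)^{-\alpha-1/2}\,d\omega .
\]
A function $f$ is identified with the measure $f(u)du$. The quantity $\|\mu\|_*^2$ is the variance of $\int Z\,d\mu$ when $Z$ is the Gaussian Mat\'ern process of smoothness $\alpha$. The Ornstein--Uhlenbeck process has $\alpha=1/2$.

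Positive constants $c,C,c_1,C_1,\dots$ depend only on $\alpha$ and on the quantities $d,D,\sigma,\kappa$ introduced below. Unnumbered constants may change between occurrences, and $\asymp$ denotes equality up to such constants.

\subsection{Triangulation and support thickness}

Let $A_1,\dots,A_L$ be the closed triangles of a triangulation of $\I^2$, and let $d\ge1$ be the polynomial degree. We suppose that there is a grid $V=\{0,h,2h,\dots,1\}$ such that each $A_l$ has diameter at most $Dh$ and contains in its interior a rectangle
\[
I_l\times[v_l,v_l+dh],\qquad I_l=[u_l,u_l+h],\quad u_l,v_l\in V .
\]
Every shape-regular, quasi-uniform mesh has this property, and it implies $L\asymp h^{-2}$. Write $\|\cdot\|_{A_l}$ for the supremum norm on $A_l$, and set
\[
\Lambda=\log(nSL),\qquad \varepsilon_n=\sqrt{L\Lambda/n},\qquad b_{g,l}=\min_{\deg\pi\le d}\|\beta_g-\pi\|_{A_l},
\]
where the minimum is over bivariate polynomials. All $b_{g,l}$ vanish when the surfaces are splines of degree $d$.

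The active set is $\A=\{(g,l):\|\beta_g\|_{A_l}>0\}$, and $N=|\A|$. Let $N_0$ be the largest number of active pairs whose triangles meet one horizontal line, with $N_0=1$ if $\A$ is empty. For an integer $r\ge0$, let $N_{g,l}(r)$ count the active triangles of $\beta_g$ that meet the window
\[
I_l\times[v_l-(k+d)rh,\ v_l+(k+d)rh].
\]
With $c_0=1/\{2k(D+1)\}$, define the \emph{local thickness} and the \emph{thickness} by
\begin{equation}\label{eq:thick}
T_{g,l}=\max\{r\ge0:N_{g,l}(r)\ge c_0r\},\qquad T=T(\A)=\max_{g,l}T_{g,l}.
\end{equation}
So $T_{g,l}$ is the largest vertical scale at which the support fills a fixed fraction of the window around $A_l$. Thickness is nondecreasing in $\A$, and $T_{g,l}\ge1$ for active pairs. Also, $c_0T_{g,l}$ is at most the number of active triangles of $\beta_g$ meeting $I_l\times\I$, so $T\le C\min(N,\sqrt L)$. A horizontal or diagonal band that is $r$ triangles wide has $T\le Cr$, whatever its length.

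We recover a surface on $A_l$ from local moments. Fix $\varphi_0,\dots,\varphi_d\in C_c^\infty(0,1)$ with $\int\varphi_p(x)x^{p'}dx=1\{p=p'\}$ for $0\le p,p'\le d$. Put $\varphi_{l,p}(u)=h^{-1}\varphi_p((u-u_l)/h)$ and
\[
F_{g,l,p}(v)=\int\beta_g(u,v)\varphi_{l,p}(u)\,du .
\]
In the coordinates $x=(u-u_l)/h$ and $y=(v-v_l)/h$, the $p$th moment of a polynomial $\sum_{p+q\le d}\pi_{pq}x^py^q$ is $\sum_q\pi_{pq}y^q$. Given proposed values of the moments at $y=0,\dots,d$, interpolate them in $y$, multiply by $x^p$, sum over $p$, and discard the monomials of total degree above $d$. This linear map $\Pi_l$ recovers every polynomial of degree at most $d$ from its moments. Since $|x|,|y|\le D$ on $A_l$, it satisfies $\|\Pi_lF\|_{A_l}\le C\|F\|_\infty$.

\subsection{Differenced responses and wavelet scores}

Let $\bar r=\lfloor1/(2kh)\rfloor+1$. For $v\in V$, let $\varsigma=1$ if $v\le1/2$ and $\varsigma=-1$ otherwise. With $\delta_v$ the point mass at $v$, define measures on $V$ by
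\[
\mu_{v,r}=\sum_{q=0}^k(-1)^q\binom kq\delta_{v+\varsigma qrh}\quad(1\le r<\bar r),\qquad \mu_{v,\bar r}=\delta_v .
\]
The differenced responses are $y_t^{v,r}=\int\X_{ts}\,d\mu_{v,r}$. Since $\int|1-e^{\mathrm i x}|^{2k}|x|^{-2\alpha-1}dx<\infty$ and $\bar rh\ge1/(2k)$,
\begin{equation}\label{eq:diff}
\|\mu_{v,r}\|_*\le C(rh)^\alpha,\qquad 1\le r\le\bar r .
\end{equation}

For the predictors we use a sufficiently regular orthonormal wavelet basis $\{\psi_{j\nu}\}$ of $L_2(\I)$, with the scaling functions placed at level $j=0$ (\citealp{CDV93}; \citealp[Section~4.3.5]{GiN16}). We need three standard properties.
\begin{itemize}
\item[(W1)] The support of $\psi_{j\nu}$ has diameter at most $C2^{-j}$, and $\|\psi_{j\nu}\|_\infty\le C2^{j/2}$. An interval of length $x$ meets at most $C(1+2^jx)$ supports of level $j$.
\item[(W2)] For $j\ge1$, $\psi_{j\nu}$ is orthogonal to polynomials of degree at most $k$.
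\item[(W3)] For a constant $c_\psi>0$ and all $f\in L_2(\I)$,
\[
c_\psi^2\sum_{j,\nu}2^{-j(2\alpha+1)}\langle f,\psi_{j\nu}\rangle^2\le\|f\|_*^2\le C\sum_{j,\nu}2^{-j(2\alpha+1)}\langle f,\psi_{j\nu}\rangle^2 .
\]
\end{itemize}
Property (W3) is the dual form of the wavelet characterization of the Sobolev space $H^{\alpha+1/2}(\I)$. Let $\bar j$ be the least integer with $2^{\bar j}\ge h^{-1}n^{(\alpha+1)/(2\alpha)}$. The scores
\[
x_{ti}=2^{j(\alpha+1/2)}\langle\X_{t-1,g},\psi_{j\nu}\rangle,\qquad i=(g,j,\nu),\quad j\le\bar j,
\]
form a vector $\bm x_t\in\mathbb R^P$, where $P\le CS2^{\bar j}$ and so $\log P\le C\Lambda$.

\subsection{Estimation algorithm}

The algorithm uses $W=1/(c_\psi\kappa^2)$ and two constants $C_1,C_2$, which are fixed in Lemma~\ref{lem:moments}.

\medskip\noindent\textbf{Step 1} (weights). For each coordinate $i$, with unit vector $\bm e_i$, start from $\bm R_1=\bm0\in\mathbb R^P$ and compute, for $t=1,\dots,n$,
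\[
w_{ti}=-W\operatorname{sign}\Big\{\sum_{i'}\sinh(R_{ti'}/\sqrt n)\,x_{ti'}\Big\},\qquad \bm R_{t+1}=\bm R_t+w_{ti}\bm x_t-\bm e_i .
\]
Collect the weights in $\bm w_t=(w_{ti})_i$.

\medskip\noindent\textbf{Step 2} (sparse fits). For each $v\in V$ and $1\le r\le\bar r$, let $\widehat{\bm\theta}^{v,r}$ minimize $\|\bm\vartheta\|_1$ subject to
\begin{equation}\label{eq:lp}
\Big\|\frac1n\sum_{t=1}^n\bm w_t\,(y_t^{v,r}-\bm x_t^\top\bm\vartheta)\Big\|_\infty\le C_1(rh)^\alpha\sqrt{\Lambda/n}.
\end{equation}
Set it to zero if the constraint is infeasible.

\medskip\noindent\textbf{Step 3} (local medians). For each $(g,l,p)$ and each $v\in\{v_l,v_l+h,\dots,v_l+dh\}$, put
\[
\widehat F_r=\sum_{j\le\bar j}\sum_\nu2^{j(\alpha+1/2)}\langle\varphi_{l,p},\psi_{j\nu}\rangle\,\widehat\theta^{v,r}_{(g,j,\nu)} .
\]
Let $U_r$ be the closed interval of half-length $C_2r^\alpha\varepsilon_n$ whose center is the median of $\widehat F_1,\dots,\widehat F_r$ if $r<\bar r$, and is $\widehat F_{\bar r}$ if $r=\bar r$. Take the least $r$ for which $U_r\cap U_{r+1}\cap\dots\cap U_{\bar r}$ is nonempty. Let $\widetilde F_{g,l,p}(v)$ be the point of this intersection nearest to zero.

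\medskip\noindent\textbf{Step 4} (reconstruction). Truncate these values at $\pm h^{-1}n^\alpha\max_p\|\varphi_p\|_\infty$ and apply $\Pi_l$. The resulting polynomial is $\widehat\beta_g$ on $A_l$. Denote the vector of all Bernstein coefficients by $\widehat{\bm\gamma}$.

\medskip
Step~1 takes $O(nP^2)$ operations and Step~2 consists of $O(L)$ linear programs. Given the scores, the running time is therefore polynomial in $n$, $S$ and $L$. No information about $\A$ is used.

\section{Theoretical results}\label{sec:theory}

Let the curves be adapted to a filtration $(\F_t)_{t\ge-1}$. Fix $\sigma\ge1$ and $\kappa\in(0,1/2]$, and write $\|Z\|_{\rm sg}=\inf\{x>0:\E e^{Z^2/x^2}\le2\}$.

\begin{assumption}\label{a:noise}
For all $t\ge1$ and all finite signed measures $\mu$ on $\I$,
$\E\{\exp(\int\epsilon_{ts}\,d\mu)\mid\F_{t-1}\}\le\exp(\sigma^2\|\mu\|_*^2/2)$.
\end{assumption}

\begin{assumption}\label{a:ball}
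For all $t\ge0$ and all $\F_{t-1}$-measurable $f_1,\dots,f_S\in L_2(\I)$,
\[
\mathbb P\Big\{\Big|\sum_g\langle\X_{tg},f_g\rangle\Big|\ge\kappa\Big(\sum_g\|f_g\|_*^2\Big)^{1/2}\ \Big|\ \F_{t-1}\Big\}\ge\kappa .
\]
\end{assumption}

\begin{assumption}\label{a:size}
For some $B\ge2$, we have $\sup_v\sum_g\int|\beta_g(u,v)|\,du\le B$, and $\|\langle\X_{tg},f\rangle\|_{\rm sg}\le B\|f\|_*$ for all $t$, $g$ and $f\in L_2(\I)$.
\end{assumption}

\begin{assumption}\label{a:n}
For a sufficiently large constant $C_0\ge1$,
$\sqrt n\ge C_0N_0B^2\Lambda\{\Lambda+(B^3\sqrt\Lambda)^{1/\alpha}\}$.
\end{assumption}

For example, suppose that \eqref{eq:model} holds for every region, with independent Gaussian error vectors whose covariance is a matrix $\bm\Omega$ times the Mat\'ern covariance. Assumptions~\ref{a:noise} and~\ref{a:ball} then hold if $\Omega_{ss}\le\sigma^2$ and $\lambda_{\min}(\bm\Omega)\ge4\kappa^2$, whatever the surfaces. Strong common factors are allowed. The second part of Assumption~\ref{a:size} says that each curve is as regular as the errors. The number $B$ may grow with $n$, is not used by the algorithm, and does not enter the error bounds. For bounded $B$, Assumption~\ref{a:n} asks that $n$ exceed $N_0^2$ by a power of $\Lambda$. Stationarity, mixing and incoherence are not assumed.

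Our main result bounds the error on every triangle.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:noise}--\ref{a:n}, there is an event $\mathcal E$ of probability at least $1-(nSL)^{-2\alpha-2}$ on which, for all $g$ and $l$,
\begin{equation}\label{eq:main}
\|\widehat\beta_g-\beta_g\|_{A_l}\le C_3\big(T_{g,l}^{\alpha}\,\varepsilon_n+b_{g,l}\big).
\end{equation}
Moreover, $\sum_{g,l}T_{g,l}^{2\alpha}\le CNT^{2\alpha}$ and
\begin{align}
\E\sum_{g,l}\|\widehat\beta_g-\beta_g\|_{A_l}^2&\le C\varepsilon_n^2\Big(1+\sum_{g,l}T_{g,l}^{2\alpha}\Big)+C\sum_{g,l}b_{g,l}^2,\label{eq:sum}\\
\E\max_{g,l}\|\widehat\beta_g-\beta_g\|_{A_l}^2&\le C\varepsilon_n^2(1+T^{2\alpha})+C\max_{g,l}b_{g,l}^2.\label{eq:max}
\end{align}
In particular, if the surfaces are splines of degree $d$ with Bernstein coefficients $\bm\gamma_\star\ne\bm0$, then
\begin{equation}\label{eq:rate}
\E\sum_g\|\widehat\beta_g-\beta_g\|_{L_2}^2\asymp\frac1L\,\E\|\widehat{\bm\gamma}-\bm\gamma_\star\|_2^2\le C\,\frac{NT^{2\alpha}\log(nSL)}n .
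\end{equation}
\end{theorem}

The rate \eqref{eq:rate} ranges from $N\Lambda/n$ for supports of bounded thickness to $NL^\alpha\Lambda/n$ for supports of full height. The gain persists for surfaces that are not splines. In the next statement, constants may also depend on $m$.

\begin{corollary}\label{cor:smooth}
Let $0<m\le d+1$, $\ell=\log(nS)$ and $(\ell/n)^{1/(2m+2)}\le w\le1$. Consider the laws satisfying Assumptions~\ref{a:noise}--\ref{a:size} with at most $J_1\ge1$ nonzero surfaces, each of which lies in the unit H\"older ball of order $m$ and vanishes outside a band $\{|v-\chi_g(u)|\le w\}$ around an unknown $1$-Lipschitz function $\chi_g$. Put
\[
\rho_n=\big(w^{2\alpha}\ell/n\big)^{m/(2m+2\alpha+2)} .
\]
If $n\ge C$ and $\max(J_1,B,\log S)\le n^c$, then a mesh with $h\asymp\rho_n^{1/m}$ gives
\[
\E\max_g\|\widehat\beta_g-\beta_g\|_\infty^2\le C\rho_n^2,\qquad \E\sum_g\|\widehat\beta_g-\beta_g\|_{L_2}^2\le CJ_1w\rho_n^2 .
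\]
The first rate is minimax over this class.
\end{corollary}

The right side of \eqref{eq:main} is zero when $T_{g,l}=0$. This gives selection of regions.

\begin{theorem}[Global oracle property]\label{thm:global}
Under Assumptions~\ref{a:noise}--\ref{a:n}, on $\mathcal E$, we have $\widehat\beta_g=0$ whenever $\beta_g=0$. We have $\widehat\beta_g\ne0$ whenever $\|\beta_g\|_{A_l}>C_3(T_{g,l}^\alpha\varepsilon_n+b_{g,l})$ for some $l$. The estimate is nonzero on at most $CN$ pairs $(g,l)$.
\end{theorem}

To select triangles we threshold the estimate. For integers $r\ge0$, define
\[
\widehat\A(r)=\{(g,l):\|\widehat\beta_g\|_{A_l}>C_3r^\alpha\varepsilon_n\},\qquad \widehat T=\min\{r:T(\widehat\A(r))\le r\}.
\]

\begin{theorem}[Local oracle property]\label{thm:local}
Under Assumptions~\ref{a:noise}--\ref{a:n}, the following hold on $\mathcal E$. For every $r\ge T$, the set $\widehat\A(r)$ is contained in $\A$ and contains all pairs with
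\begin{equation}\label{eq:signal}
\|\beta_g\|_{A_l}>C_3(2r^\alpha\varepsilon_n+b_{g,l}).
\end{equation}
If all active pairs satisfy \eqref{eq:signal} with $r=T$, then $\widehat T=T$ and $\widehat\A(\widehat T)=\A$.
\end{theorem}

In the last case, any refit on the selected set equals the same fit on the true set.

We turn to optimality. For the rest of this section, the mesh consists of $K\times K$ equal squares, each cut by a diagonal, so that $L=2K^2$. We take $d\ge k+1$; cubic splines thus cover all $\alpha<2$. Let $\mathcal P(N,r)$ be the set of laws satisfying Assumptions~\ref{a:noise}--\ref{a:size} whose surfaces are continuous splines of degree $d$ with $|\A|\le N$, $T\le r$ and $N_0\le N/r$. The lower bounds hold a fortiori without the last restriction.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Suppose that $C\le r\le\sqrt L$, $C\le N/r\le S\sqrt L$ and $n\ge(N/r)^2r^{2\alpha}\Lambda$. Every estimator $\widetilde\beta$ satisfies
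\begin{align}
\sup_{\mathcal P(N,r)}\E\sum_g\|\widetilde\beta_g-\beta_g\|_{L_2}^2&\ge c\,\frac{Nr^{2\alpha}}n\log\frac{eS\sqrt L}{N/r},\label{eq:low2}\\
\sup_{\mathcal P(N,r)}\E\max_g\|\widetilde\beta_g-\beta_g\|_\infty^2&\ge c\,\frac{r^{2\alpha}L\log(SL)}n .\label{eq:lowinf}
\end{align}
If $\A$ is revealed to the estimator, \eqref{eq:low2} still holds without the logarithm. No selection rule can, with probability above $3/4$ under every law in $\mathcal P(N,r)$, exclude all inactive pairs and include all pairs with $\|\beta_g\|_{A_l}^2\ge cr^{2\alpha}L\log(SL)/n$.
\end{theorem}

Suppose in addition that Assumption~\ref{a:n} holds with $N_0=N/r$, and that $N/r\le(S\sqrt L)^{1-\delta}$ and $n\le(SL)^{1/\delta}$ for a fixed $\delta>0$. Then both logarithms are of order $\Lambda$. The two minimax risks are therefore of exact order $Nr^{2\alpha}\Lambda/n$ and $r^{2\alpha}L\Lambda/n$. One estimator attains them for all such $N$ and $r$, and the detection threshold \eqref{eq:signal} has the optimal order. Theorem~\ref{thm:lower} grants the estimator the whole curves, so with continuous errors no risk bound can decay like $1/M$ in the number of sampling points.

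Finally, the rate cannot be reached by imitating least squares on the true support.

\begin{proposition}\label{prop:ls}
Let $K\ge2k+3$ and $n\ge L^{\alpha+1/2}$. Let $\widetilde\beta$ minimize the sum of squared $L_2$ norms of the residuals in \eqref{eq:model} over continuous splines of degree $d$ that vanish on the inactive triangles. There is a stationary Gaussian law satisfying Assumptions~\ref{a:noise}--\ref{a:size}, with spline surfaces, $B=2$ and $1\le N\le C$, under which
\[
\E\sum_g\|\widetilde\beta_g-\beta_g\|_{L_2}^2\ge cL^\alpha/n .
\]
\end{proposition}

Under this law, \eqref{eq:rate} gives the bound $C\Lambda/n$ as soon as $n$ exceeds a power of $\Lambda$.

\section{Conclusion}\label{sec:conc}

Local sparsity does more than reduce the number of parameters in the additive HDFTS model. Where the support is thin along the response axis, the smoothness of the errors offsets the smoothness of the predictors. Theorems~\ref{thm:main} and~\ref{thm:lower} quantify this effect, and show that not knowing the support costs a logarithmic factor.

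Some limitations remain. We use sub-Gaussian tails, whereas \citet{WGS25} assume finite error variance. For fixed $S$ and $L$ our bound carries a factor $\log n$, and we do not derive a limit distribution. The tuning depends on $\alpha$, $\sigma$ and $\kappa$, and the estimate need not be continuous across edges. We have not studied its numerical performance. Independent measurement noise would limit the benefit of differencing, and finding the optimal rate in that setting is a natural next problem.

\section*{Appendix}

We say that an event is \emph{likely} if its probability is at least $1-\frac14(nSL)^{-2\alpha-2}$. By a union bound, if at most $(nSL)^C$ variables each have sub-Gaussian norm at most $x$, it is likely that all are bounded by $Cx\sqrt\Lambda$ in absolute value. The event $\mathcal E$ is the intersection of four likely events, two from each of the next two proofs.

\begin{lemma}\label{lem:weights}
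The vector $\bm w_t$ is $\F_{t-1}$-measurable, and $\|\bm w_t\|_\infty\le W$. On $\mathcal E$, every entry of $n^{-1}\sum_t\bm w_t\bm x_t^\top-\bm I$ is at most $\eta=CB^2\Lambda/\sqrt n$ in absolute value.
\end{lemma}

\begin{proof}
The first two claims follow from Step~1. Fix $i$. Define
\[
\Phi(\bm R)=\log\sum_{i'}2\cosh(R_{i'}/\sqrt n),\qquad q_{ti'}=\frac{\sinh(R_{ti'}/\sqrt n)}{\sum_{i''}\cosh(R_{ti''}/\sqrt n)} .
\]
Then $\bm q_t$ is $\F_{t-2}$-measurable and $\|\bm q_t\|_1\le1$. Apply Hoeffding's lemma to the variable taking the values $\pm z_{i'}$ with probabilities proportional to $\exp(\pm R_{ti'}/\sqrt n)$. It gives
\[
\Phi(\bm R_t+\bm z)\le\Phi(\bm R_t)+\frac{\bm q_t^\top\bm z}{\sqrt n}+\frac{\|\bm z\|_\infty^2}{2n},\qquad \bm z\in\mathbb R^P .
\]
Let $E_t=\{|\bm q_t^\top\bm x_t|\ge\kappa c_\psi\|\bm q_t\|_2\}$. By Assumption~\ref{a:ball} and (W3), $\mathbb P(E_t\mid\F_{t-2})\ge\kappa$. For $\bm z=w_{ti}\bm x_t-\bm e_i$,
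\[
\bm q_t^\top\bm z=-W|\bm q_t^\top\bm x_t|-q_{ti}\le|q_{ti}|\,(1-\kappa^{-1}1_{E_t})=:\xi_t .
\]
The variable $\xi_t$ is $\F_{t-1}$-measurable, $|\xi_t|\le1/\kappa$, and $\E(\xi_t\mid\F_{t-2})\le0$. By Azuma's inequality, it is likely that $\sum_t\xi_t\le C\sqrt{n\Lambda}$ for all $i$. By Assumption~\ref{a:size} and (W3), $\|x_{ti}\|_{\rm sg}\le CB$, so it is likely that $\max_t\|\bm x_t\|_\infty\le CB\sqrt\Lambda$. On both events, summing over $t$ gives
\[
\|\bm R_{n+1}\|_\infty/\sqrt n\le\Phi(\bm R_{n+1})\le\log(2P)+C\sqrt\Lambda+CB^2\Lambda\le CB^2\Lambda .
\]
The $i$th row of the matrix in the statement is $\bm R_{n+1}^\top/n$.
\end{proof}

\begin{lemma}\label{lem:moments}
For suitable $C_1$ and $C_2$, on $\mathcal E$, all the quantities $\widehat F_r$ in Step~3 satisfy
\[
\Big|\widehat F_r-\int F_{g,l,p}\,d\mu_{v,r}\Big|\le C_2r^\alpha\varepsilon_n .
\]
\end{lemma}

\begin{proof}
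Fix $(v,r)$ and drop these indices. Let $\lambda$ be the right side of \eqref{eq:lp}, and let $\varrho=(B^3\sqrt\Lambda)^{1/\alpha}\ge1$. Assumption~\ref{a:n} gives $\varrho\le\sqrt n$, so $B^2\le n^{\alpha/2}$. For all levels $j\ge0$, put
\[
f_g(u)=\int\beta_g(u,v')\,d\mu(v'),\qquad \theta_{(g,j,\nu)}=2^{-j(\alpha+1/2)}\langle f_g,\psi_{j\nu}\rangle .
\]
We have $\sum_g\|f_g\|_{L_1}\le2^kB$, and $\sum_\nu|\psi_{j\nu}|\le C2^{j/2}$ by (W1). Hence
\begin{equation}\label{eq:level}
\sum_{g,\nu}|\theta_{(g,j,\nu)}|\le CB2^{-j\alpha}\qquad\text{for every }j .
\end{equation}
Let $\bm\theta\in\mathbb R^P$ contain the levels $j\le\bar j$, and let $\bm\theta_>$ contain the others. By \eqref{eq:level} and the choice of $\bar j$,
\begin{equation}\label{eq:tail}
B\|\bm\theta_>\|_1\le CB^2h^\alpha n^{-(\alpha+1)/2}\le Ch^\alpha/\sqrt n .
\end{equation}

We first show that $\bm\theta$ is feasible. By Parseval's identity,
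\[
y_t=\bm x_t^\top\bm\theta+a_t+\int\epsilon_{ts}\,d\mu,\qquad a_t=\sum_g\langle\X_{t-1,g},f_g^>\rangle,
\]
where $f_g^>$ is the projection of $f_g$ on the levels above $\bar j$. Assumption~\ref{a:size} and (W3) give $\|a_t\|_{\rm sg}\le B\sum_g\|f_g^>\|_*\le CB\|\bm\theta_>\|_1$. By \eqref{eq:tail}, it is likely that $\max_t|a_t|\le Ch^\alpha\sqrt{\Lambda/n}$ for all $(v,r)$. The weights are bounded and predictable, so successive conditioning in Assumption~\ref{a:noise}, together with \eqref{eq:diff}, gives
\[
\Big\|\frac1n\sum_tw_{ti}\int\epsilon_{ts}\,d\mu\Big\|_{\rm sg}\le C(rh)^\alpha/\sqrt n .
\]
It is thus likely that these averages are at most $C(rh)^\alpha\sqrt{\Lambda/n}$ in absolute value for all $(i,v,r)$. For $C_1\ge1$ large enough, $\bm\theta$ therefore satisfies \eqref{eq:lp} on $\mathcal E$.

Next we find a small set that carries most of $\bm\theta$. Let $j_1$ be the least integer with $2^{j_1}\ge\varrho/h$, and let $\mathcal U$ index the nonzero coordinates of $\bm\theta$ at levels up to $j_1$. The measure $\mu$ has at most $k+1$ atoms. So the functions $f_g$ vanish outside horizontal sections of active triangles, which number at most $(k+1)N_0$ in total and have length at most $Dh$. By (W1) and \eqref{eq:level},
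\[
|\mathcal U|\le CN_0\sum_{j\le j_1}(1+2^jh)\le CN_0(\Lambda+\varrho),\qquad \|\bm\theta_{\mathcal U^c}\|_1\le CB(h/\varrho)^\alpha=\frac{Ch^\alpha}{B^2\sqrt\Lambda}.
\]
Thus $\eta|\mathcal U|\le1/4$ by Assumption~\ref{a:n}, and $\eta\|\bm\theta_{\mathcal U^c}\|_1\le C\lambda$.

Put $\bm\Delta=\widehat{\bm\theta}-\bm\theta$. Both vectors are feasible, so Lemma~\ref{lem:weights} gives $\|\bm\Delta\|_\infty\le2\lambda+\eta\|\bm\Delta\|_1$. Since $\|\widehat{\bm\theta}\|_1\le\|\bm\theta\|_1$, we also have $\|\bm\Delta\|_1\le2|\mathcal U|\|\bm\Delta\|_\infty+2\|\bm\theta_{\mathcal U^c}\|_1$. Together these yield
\[
\|\bm\Delta\|_\infty\le4\lambda+4\eta\|\bm\theta_{\mathcal U^c}\|_1\le C\lambda .
\]
By \eqref{eq:tail}, $\|\bm\theta_>\|_\infty\le C\lambda$ as well. Since $\int F_{g,l,p}\,d\mu=\langle f_g,\varphi_{l,p}\rangle$, Parseval's identity bounds the error in the statement by
\[
C\lambda\sum_{j\ge0}\sum_\nu2^{j(\alpha+1/2)}|\langle\varphi_{l,p},\psi_{j\nu}\rangle| .
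\]
A level with $2^j\le1/h$ has at most $C$ nonzero inner products, each at most $C2^{j/2}$. It contributes at most $C2^{j(\alpha+1)}$ to the double sum. A level with $2^j>1/h$ has at most $C2^jh$ nonzero inner products. By (W2) and Taylor's formula, each is at most $C2^{-j(k+3/2)}h^{-k-2}$, so the level contributes at most $C2^{-j(k-\alpha)}h^{-k-1}$. As $k>\alpha$, the double sum is at most $Ch^{-\alpha-1}$. Finally, $\lambda h^{-\alpha-1}\le Cr^\alpha\varepsilon_n$.
\end{proof}

\begin{lemma}\label{lem:cover}
At most $CN$ pairs $(g,l)$ have $T_{g,l}\ge1$.
\end{lemma}

\begin{proof}
Fix $g$ and a grid interval $I$ of length $h$. Let $N_{g,I}$ count the active triangles of $\beta_g$ that meet $I\times\I$. Consider the indices $l$ with $I_l=I$ and $T_{g,l}\ge1$. Their heights $v_l$ are distinct grid points, since the triangles have disjoint interiors. The interval with center $v_l$ and radius $(k+d+D)T_{g,l}h$ contains the vertical projections of at least $c_0T_{g,l}$ of the counted triangles. By Vitali's covering lemma, some disjoint subfamily $\mathcal V$ of these intervals has threefold dilations that cover all the $v_l$. The number of indices is thus at most $C\sum_{l\in\mathcal V}T_{g,l}\le CN_{g,I}/c_0$. Sum over $g$ and $I$, noting that a triangle meets at most $D+2$ strips $I\times\I$.
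\end{proof}

\noindent\textit{\textbf{Proof of Theorem~\ref{thm:main}}}:
Work on $\mathcal E$. Fix $(g,l,p)$ and $v\in\{v_l,\dots,v_l+dh\}$, and write $F=F_{g,l,p}$. We claim that
\begin{equation}\label{eq:cover}
F(v)\in U_r\qquad\text{for all }r_*\le r\le\bar r,\quad\text{where }r_*=\min(T_{g,l}+1,\bar r).
\end{equation}
For $r=\bar r$, this is Lemma~\ref{lem:moments}. Let $T_{g,l}<r<\bar r$, so that $N_{g,l}(r)<c_0r$. If $F(v')\ne0$, then $I_l\times\{v'\}$ meets an active triangle of $\beta_g$. A triangle spans at most $D+1$ grid heights. So $F$ is nonzero at fewer than $(D+1)c_0r=r/(2k)$ grid heights within distance $(k+d)rh$ of $v_l$.

For each $q\in\{1,\dots,k\}$, the heights $v+\varsigma qr'h$ with $1\le r'\le r$ are distinct and lie in this range. Hence, for more than half of these $r'$, the function $F$ vanishes at all $k$ heights $v+\varsigma qr'h$. For such $r'$ we have $\int F\,d\mu_{v,r'}=F(v)$, and Lemma~\ref{lem:moments} gives $|\widehat F_{r'}-F(v)|\le C_2r^\alpha\varepsilon_n$. The median obeys the same bound, which proves \eqref{eq:cover}.

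By \eqref{eq:cover}, the index chosen in Step~3 is at most $r_*$. Therefore $\widetilde F(v)$ and $F(v)$ both lie in $U_{r_*}$, and they differ by at most $2C_2(T_{g,l}+1)^\alpha\varepsilon_n$. If $T_{g,l}=0$, then $(g,l)$ is inactive and $F(v)=0$. In that case every $U_r$ contains zero, so $\widetilde F(v)=0$. In both cases,
\[
|\widetilde F(v)-F(v)|\le CT_{g,l}^\alpha\varepsilon_n .
\]
Truncation does not increase this error, because $|F(v)|\le h^{-1}B\|\varphi_p\|_\infty$ and $B\le n^\alpha$.

Let $\pi$ attain $b_{g,l}$, and let $F^\pi$ be its array of moments. These differ from the moments of $\beta_g$ by at most $Cb_{g,l}$. On $A_l$ we have $\widehat\beta_g-\beta_g=\Pi_l(\widetilde F-F^\pi)+(\pi-\beta_g)$, where $\widetilde F$ is now the truncated array. This proves \eqref{eq:main}.

Off $\mathcal E$, the same identity and the truncation give $\|\widehat\beta_g-\beta_g\|_{A_l}^2\le C(Ln^{2\alpha}+b_{g,l}^2)$. Since $SL\cdot Ln^{2\alpha}\,\mathbb P(\mathcal E^c)\le\varepsilon_n^2$, the bounds \eqref{eq:sum} and \eqref{eq:max} follow. Lemma~\ref{lem:cover} gives $\sum T_{g,l}^{2\alpha}\le CNT^{2\alpha}$. For polynomials of degree $d$ on $A_l$, the supremum norm, the Euclidean norm of the Bernstein coefficients and $|A_l|^{-1/2}\|\cdot\|_{L_2(A_l)}$ are equivalent. By affine invariance, the constants depend only on $d$. As $|A_l|\asymp1/L$, we obtain \eqref{eq:rate}.\qed

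\medskip
\noindent\textit{\textbf{Proof of Theorem~\ref{thm:global}}}:
If $T_{g,l}=0$, then $\beta_g=0$ on $A_l$ and $b_{g,l}=0$, so \eqref{eq:main} gives $\widehat\beta_g=0$ on $A_l$. This applies to every $l$ when $\beta_g=0$, and to all but $CN$ pairs by Lemma~\ref{lem:cover}. The remaining claim follows from \eqref{eq:main} and the triangle inequality.\qed

\medskip
\noindent\textit{\textbf{Proof of Theorem~\ref{thm:local}}}:
Let $r\ge T$. By \eqref{eq:main}, an inactive pair has $\|\widehat\beta_g\|_{A_l}\le C_3r^\alpha\varepsilon_n$, and a pair satisfying \eqref{eq:signal} has $\|\widehat\beta_g\|_{A_l}>C_3r^\alpha\varepsilon_n$. Under the last hypothesis, $\widehat\A(T)=\A$, so $\widehat T\le T$. For $r<T$ we have $\widehat\A(r)\supseteq\widehat\A(T)=\A$, and hence $T(\widehat\A(r))\ge T>r$. Thus $\widehat T=T$.\qed

\medskip
\noindent\textit{\textbf{Proof of Theorem~\ref{thm:lower}}}:
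We use the following testing bound. If $Q\ge2$ laws have pairwise Kullback--Leibler divergences at most $(\log Q)/10$, every test among them has average error probability at least $1/4$. This follows from Fano's inequality for $Q\ge3$ and from Pinsker's inequality for $Q=2$ \citep[Chapter~2]{T09}.

\emph{Bumps.} Let $\zeta$ be the unit-step difference of order $2k+1$ of the hat function, supported on $[0,2k+3]$. Let $\phi$ be the cardinal B-spline of degree $k$, supported on $[0,k+1]$. Scale both to have supremum norm one. Then
\[
|\ft\zeta(\omega)|\le C\min(|\omega|^{2k+1},1),\qquad|\ft\phi(\omega)|\le C(1+|\omega|)^{-k-1}.
\]
Let $r'=\lfloor c_0r/(2k+2)\rfloor\asymp r$, so that $(k+1)r'\le K$. Put
\[
\zeta_i(u)=\zeta(Ku-(2k+3)i),\quad 0\le i<\lfloor K/(2k+3)\rfloor,\qquad \phi_{r'}(v)=\phi(Kv/r').
\]
Each product $\zeta_i(u)\phi_{r'}(v)$ is a continuous spline of degree $k+1\le d$, and its squared $L_2$ norm is of order $r'/K^2$. Let $\|f\|_{\rm CM}=\sup_\mu|\int f\,d\mu|/\|\mu\|_*$ be the Cameron--Martin norm of the Mat\'ern process. A change of variables, combined with the Cauchy--Schwarz inequality in the second line, gives
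\begin{align*}
\|\zeta_i\|_*^2&\le K^{-2\alpha-2}\int|\ft\zeta(\omega)|^2|\omega|^{-2\alpha-1}d\omega,\\
\|\phi_{r'}\|_{\rm CM}^2&\le(K/r')^{2\alpha}\int|\ft\phi(\omega)|^2(1+\omega^2)^{\alpha+1/2}d\omega .
\end{align*}
Both integrals are finite. Hence $\iota:=\|\zeta_i\|_*\|\phi_{r'}\|_{\rm CM}\le C/(Kr'^\alpha)$.

\emph{Laws.} There are at least $cS\sqrt L$ positions $(g,i)$ with $g\ne s$. Form $J=\lfloor c_1N/r\rfloor\ge1$ disjoint groups of $Q$ positions, with $Q$ as large as possible. For small $c_1$ we have $Q\ge eS\sqrt L/(N/r)$, and also $\log Q\le\Lambda$. Choose one position $(g,i)$ in each group. Starting from zero surfaces, add $\tau\zeta_i(u)\phi_{r'}(v)$ to $\beta_g$ for each chosen position, where
\[
\tau=c_2Kr'^\alpha\sqrt{(\log Q)/n}.
\]
Let all $\epsilon_{tg}$, $t\in\mathbb Z$, be independent Mat\'ern processes. Set $\X_{tg}=\epsilon_{tg}$ for $g\ne s$, and define $\X_{ts}$ by \eqref{eq:model} for all $t$. This is a stationary Gaussian autoregression. Let $\F_t$ be generated by the errors up to time $t$.

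We check that the law is in $\mathcal P(N,r)$. There are at most $CJr'\le N$ active pairs, and a horizontal line meets at most $CJ\le N/r$ of them. A strip $I_l\times\I$ lies within one column of squares, so it meets at most $2(k+1)r'$ active triangles of $\beta_g$. Hence $T\le r$. Assumption~\ref{a:noise} holds by construction. In Assumption~\ref{a:ball}, the sum is conditionally Gaussian with variance $\sum_g\|f_g\|_*^2$, so the probability is at least $\mathbb P\{|\mathcal N(0,1)|\ge1/2\}>1/2$. For small $c_2$, the condition on $n$ gives
\[
\sup_v\sum_g\int|\beta_g(u,v)|\,du\le CJ\tau/K\le2,\qquad J\tau\iota\le1/5 .
\]
Each $\langle\X_{tg},f\rangle$ is centered Gaussian with standard deviation at most $(1+J\tau\iota)\|f\|_*$. Its sub-Gaussian norm is $\sqrt{8/3}$ times its standard deviation, and so is at most $2\|f\|_*$. Thus Assumption~\ref{a:size} holds with $B=2$.

\emph{Testing.} Take two choices that differ in one group only. Condition on all curves of the regions $g\ne s$, whose law is the same under both choices. The curves $\X_{0s},\dots,\X_{ns}$ are then independent shifted Mat\'ern processes. By the Cameron--Martin formula and the data processing inequality, the divergence between the laws of the observations is at most
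\[
\tfrac12(n+1)(2\tau\iota)^2\le(\log Q)/10
\]
for small $c_2$.

Now choose the positions independently and uniformly. Fix a group and condition on the choices in the others. Restrict $\widetilde\beta$ to the supports of the $Q$ candidates of this group, and select the candidate nearest in $L_2$. This test errs with probability at least $1/4$. When it errs, the squared loss on these supports is at least $c\tau^2r'/K^2$. Different groups have disjoint supports, up to null sets. So the Bayes risk is at least $cJ\tau^2r'/K^2$, which gives \eqref{eq:low2}.

For a revealed active set, fix one position in each group and choose its sign at random, with $Q=2$ in the definition of $\tau$. The set $\A$ does not depend on the signs, and the same argument applies.

For the other two claims take $J=1$, so that $\log Q\asymp\log(SL)$. The candidates are at distance $\tau$ from each other in supremum norm, which gives \eqref{eq:lowinf}. Their active sets are disjoint, and each has a pair with $\|\beta_g\|_{A_l}=\tau$. A successful selection therefore identifies the candidate, and the testing bound proves the last claim.\qed

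\medskip
\noindent\textit{\textbf{Proof of Corollary~\ref{cor:smooth}}}:
The range of $w$ gives $(\ell/n)^{1/(2m+2)}\le\rho_n^{1/m}\le w$, and $\Lambda\asymp\ell$. Active triangles lie within distance $Dh$ of the bands. Comparing areas,
\[
T\le Cw/h,\qquad N\le CJ_1w/h^2,\qquad N_0\le CJ_1/h\le CJ_1n^{1/(2m+2)} .
\]
So Assumption~\ref{a:n} holds when the exponent $c$ is small and $n$ is large. Taylor's formula gives $b_{g,l}\le Ch^m$, and $b_{g,l}=0$ for inactive pairs. Since $(w/h)^{2\alpha}\varepsilon_n^2\asymp h^{2m}\asymp\rho_n^2$, the upper bounds follow from \eqref{eq:sum} and \eqref{eq:max}.

For the lower bound, repeat the preceding construction with $J=1$, $K=\lceil\rho_n^{-1/m}\rceil$ and $r'=wK\ge1$. Now take $\zeta,\phi\in C_c^\infty(0,1)$, with $\zeta$ orthogonal to polynomials of degree at most $2k$. The Fourier bounds are unchanged, and each bump vanishes outside $\{0\le v\le w\}$. We have $\log Q\asymp\ell$, so $\tau\asymp c_2\rho_n$. For small $c_2$, the H\"older norm of a bump is at most $C\tau K^m\le1$, and the two conditions for Assumption~\ref{a:size} hold. The testing bound gives a risk of at least $c\tau^2$.\qed

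\medskip
\noindent\textit{\textbf{Proof of Proposition~\ref{prop:ls}}}:
Use the Gaussian law from the proof of Theorem~\ref{thm:lower}, with $r'=1$ and the single bump $\beta_g=\tau\zeta_0\phi_1$, where $\tau$ is a small constant. Then $1\le N\le C$, and Assumptions~\ref{a:noise}--\ref{a:size} hold as before. Let $\bar\zeta$ and $\bar\phi$ be $\zeta_0$ and $\phi_1$ scaled to unit $L_2$ norm. Define
\[
Z=\frac1n\sum_t\langle\X_{t-1,g},\bar\zeta\rangle\langle\epsilon_{ts},\bar\phi\rangle,\qquad G=\frac1n\sum_t\langle\X_{t-1,g},\bar\zeta\rangle\X_{t-1,g}.
\]
The surface $\bar\zeta(u)\bar\phi(v)$ belongs to the space over which we minimize. The corresponding normal equation is
\[
Z=\iint(\widetilde\beta_g-\beta_g)(u,v)\,G(u)\bar\phi(v)\,du\,dv .
\]
Thus $|Z|\le\|\widetilde\beta_g-\beta_g\|_{L_2}\|G\|_{L_2}$, and the Cauchy--Schwarz inequality gives
\[
\E\|\widetilde\beta_g-\beta_g\|_{L_2}^2\ge(\E|Z|)^2/\E\|G\|_{L_2}^2 .
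\]

A change of variables gives $\|\bar\zeta\|_*^2\asymp K^{-2\alpha-1}$. Since $|\ft\bar\phi|^2\ge c/K$ on $[-1,1]$, we have $\|\bar\phi\|_*^2\ge c/K$. Given the predictors, $Z$ is centered Gaussian. Its conditional standard deviation is $\|\bar\zeta\|_*\|\bar\phi\|_*/n$ times a chi variable with $n$ degrees of freedom. Hence $(\E|Z|)^2\ge cK^{-2\alpha-2}/n$.

The function $\E G$ is the restriction to $\I$ of the convolution of $\bar\zeta$ with the Mat\'ern covariance. By Plancherel's identity,
\[
\|\E G\|_{L_2}^2\le CK^{-4\alpha-2}\int|\ft\zeta(\omega)|^2|\omega|^{-4\alpha-2}d\omega\le CK^{-4\alpha-2}.
\]
By independence and Gaussian fourth moments, $\E\|G-\E G\|_{L_2}^2\le C\|\bar\zeta\|_*^2/n$. This is at most $CK^{-4\alpha-2}$, since $n\ge K^{2\alpha+1}$. The ratio above is therefore at least $cK^{2\alpha}/n\asymp L^\alpha/n$.\qed

\end{document}
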